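\documentclass[aps,prb,onecolumn,a4paper]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\K}{\mathbb K}
\newcommand{\Ex}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\ag}{{\rm ag}}
\newcommand{\cm}{\chi_{\rm m}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Following a glassy state through its aging transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We solve the slow cooling of an equilibrium glassy state of the spherical multi-$p$-spin model, sending first the size to infinity and then the cooling rate to zero. The initial temperature lies between the static and the dynamical transition, and the mixture obeys a stability and monotonicity condition that holds in every $3+4$ model. We prove that the energy and the overlap with the initial configuration follow a local maximum of an explicit potential, which expresses the best free energy attainable by gradient-based dynamics at fixed overlap. Once the state becomes marginal the overlap stays constant. The state is therefore not lost at any positive temperature, and slow reheating retraces the same values. For non-pure mixtures $f$ with $(f'')^{-1/2}$ convex, we also prove that a slow cooling from infinite temperature ends strictly below the threshold energy.
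\end{abstract}

\maketitle

The properties of a glass depend on how it was prepared, and one would like to predict them without integrating the equations of motion. Mean-field models are the natural place to try. Below a dynamical temperature $T_d$ their Gibbs measure breaks into many metastable states, and a system equilibrated in one of them at $T'<T_d$ is expected to stay there when the temperature is lowered slowly. In the spherical single-$p$-spin model this leads to a simple computation, because the state remains stable down to $T=0$.

The picture changes when interactions of different orders are mixed. A state prepared close to $T_d$ becomes marginal at a temperature $T_\ag$, below which the system is predicted to age near its initial condition \cite{BFP,CCGR}. Capone, Castellani, Giardina and Ricci-Tersenghi \cite{CCGR} treated this regime with a one-step ansatz. They found a whole line of candidate {\sc tap} states in the constrained complexity, and asked for an extremizing principle that selects among them. Sun {\it et al.}\ \cite{Sun} then noticed that at lower temperature both the one-step solution and the secondary minimum of the Franz--Parisi potential \cite{FP} can cease to exist. They inferred that the system forgets its initial condition, and left its fate as an open problem.

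Numerical work on sudden quenches has since found persistent memory \cite{FFRT,LSD,CR}, but no principle fixing the overlap. The recent classification of aging solutions \cite{LCLR} concerns random initial conditions. On the rigorous side, the finite-time equations are established \cite{BDG,DS}, and the pure model is known to reach the threshold energy at low temperature \cite{Sellke}. We know of no rigorous result on the state followed below $T_\ag$.

In this paper we solve the problem for slow changes of temperature, under condition (A) below. The principle is to maximize the Franz--Parisi free entropy over the distributions that gradient-based dynamics can produce, rather than over all distributions. The restricted maximum can be computed exactly, and it keeps its barrier at every temperature. Slow dynamics follows it, and below $T_\ag$ the overlap with the initial configuration is frozen. The same method bears on a second claim of Ref.~\onlinecite{CCGR}: under a convexity assumption, we prove that in a non-pure model a slow cooling from infinite temperature goes below the threshold energy.

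Several ingredients come from earlier work. The zero-temperature part of our potential is the algorithmic threshold of Refs.~\onlinecite{Subag,EMS,HS}. Our description of the large-$N$ limit repackages state evolution \cite{EMS}, in the spirit of the tree expansion of Ref.~\onlinecite{JP}. Entropy production was used to control violations of the fluctuation-dissipation theorem in Ref.~\onlinecite{CDK}, and the dynamical {\sc tap} equation appears in Ref.~\onlinecite{Biroli}. The inaccessibility of stable minima was proved, without external field and also by a continuity argument, in Ref.~\onlinecite{HSwells}. We also use Monasson's idea of probing the complexity with a second temperature \cite{Monasson}, and Subag's many-replica bound on a band \cite{SubagTAP}.

The paper is organized as follows. Section \ref{sec:model} defines the model and the potential, and Section \ref{sec:dyn} states the dynamical results. Section \ref{sec:acc} describes accessible states and their local equilibria. In Section \ref{sec:cc} we prove the extremizing principle and bound the constrained complexity, and in Section \ref{sec:slow} we deduce the dynamical results. Section \ref{sec:sum} gives a summary. The lemmas are proved in the appendices.

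\section{The model}\label{sec:model}

For $x,x'\in\mathbb R^N$ let $\la x,x'\ra=N^{-1}\sum_ix_ix'_i$ and $|x|^2=\la x,x\ra$. The spins lie on the sphere $|x|=1$. We work with minus the Hamiltonian,
\be
H(x)=\sum_{k=3}^{K}\gamma_kN^{-(k-1)/2}\sum_{i_1,\dots,i_k}J_{i_1\dots i_k}x_{i_1}\cdots x_{i_k},\qquad f(q)=\sum_k\gamma_k^2q^k\not\equiv0,
\ee
where the $J$'s are independent standard Gaussians. Its covariance is $Nf(\la x,x'\ra)$. We call $e=H/N$ the \emph{depth}, so that larger depth means lower energy. The model is \emph{pure} if $f$ is a monomial. The Langevin dynamics with schedule $T(t)=1/\beta(t)$ is
\be\label{lang}
dx=\big(1-x\la x,\cdot\ra\big)\big(\nabla H(x)\,dt+\sqrt{2T}\,dB\big)-T(1-1/N)\,x\,dt .
\ee

Let $Z$ be the average of $e^{\beta H}$ over the sphere. The static temperature $T_s$ is the lowest temperature down to which $N^{-1}\log Z\to\beta^2f(1)/2$ in probability. The dynamical temperature $T_d$ is the highest one at which
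\be\label{mct}
\beta^2f'(q)=q/(1-q)
\ee
has a root in $(0,1)$, and $q_d$ is the largest such root at $T_d$. For $T'<T_d$ let $q_e$ be the largest root at $\beta'=1/T'$. Our assumption is
\be\tag{A}
\beta'^2(1-q_e)^2f''(q_e)<1,\qquad (1-q)f'''(q)<2f''(q)\quad\text{for }q_e\le q\le1 .
\ee
The first inequality says that the initial state is stable. The second says that the marginal self-overlap, which solves $\beta(1-q)=\cm(q)$ with $\cm=(f'')^{-1/2}$, increases smoothly on cooling.

For $p>0$ let $\bar q(p)$ solve $q-f'(q)/f''(q)=p^2$. It increases with $p$, and it maximizes $(q-p^2)/f'(q)$. For $q\ge p^2$ put
\be
\chi(p,q)=\begin{cases}\sqrt{(q-p^2)/f'(q)},&q\le\bar q(p),\\ \cm(q),&q\ge\bar q(p),\end{cases}
\qquad
E(p,q)=\beta'f(p)+\frac12\int_{p^2}^q\Big[\frac1{\chi(p,v)}+\chi(p,v)f''(v)\Big]dv .
\ee
Note that $\chi(p,q)\le\cm(q)$, and that $E=\beta'f(p)+\chi(p,q)f'(q)$ for $q\le\bar q(p)$. We shall need spheres of general squared radius $r$. Define
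\be
\theta(q,r)=f(r)-f(q)-(r-q)f'(q),\qquad M(v)=\frac1{\beta(r-v)}+\beta\,[f'(r)-f'(v)] .
\ee
The derivative $M'(v)$ has the sign of $\cm(v)-\beta(r-v)$.

We call $(\beta,p,r)$ \emph{regular} if there is $q\in(p^2,r)$ such that $v\mapsto v+\chi(p,v)/\beta$ has positive one-sided derivatives on $(p^2,q]$, equals $r$ at $q$, and exceeds $r$ for $v>q$. This condition is open, and it is preserved when $r$ decreases. It makes $M$ strictly increasing on $[q,r)$. For regular parameters the \emph{potential} is
\be\label{Phi}
\Phi(\beta,p,r)=\beta E(p,q)+\tfrac12\log(r-q)+\tfrac12\beta^2\theta(q,r),\qquad \beta(r-q)=\chi(p,q).
\ee
The expression is stationary in $q$. Hence $\Phi$ is $C^1$, with
\be\label{der}
\partial_\beta\Phi=E+\beta\theta,\qquad\partial_r\Phi=\tfrac12\beta M(q),\qquad
\partial_p\Phi=\beta\Big[\beta'f'(p)-\frac p{\chi(p,\min(q,\bar q))}\Big].
\ee
For $q<\bar q(p)$, $\Phi$ is the replica symmetric Franz--Parisi free entropy.

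\begin{lemma}\label{pot}
(a) If $\cm$ is convex on $(0,\infty)$, then (A) holds for every $T'<T_d$.

(b) Assume (A). The solution of
\be\label{rs}
p=\beta'\chi f'(p),\qquad q-p^2=\chi^2f'(q),\qquad\chi=\beta(1-q)
\ee
that starts from $p=q=q_e$ at $\beta'$ continues on cooling, with $p$ increasing. Either it stays stable, $\chi<\cm(q)$, down to $T=0$, and we set $\beta_\ag=\infty$; or it reaches $\chi=\cm(q)$ at a point $(\beta_\ag,p_\ag,q_\ag)$. Let $p_*(\beta)$ be this solution for $\beta<\beta_\ag$, and let $p_*(\beta)=p_\ag$ for $\beta\ge\beta_\ag$.

For each $\beta_1>\beta'$ there is a compact interval $J\subset(0,1)$ with the following properties. For $p\in J$, $\bar q(p)>q_e$, and $(\beta,p,1)$ is regular for all $\beta>0$. For $\beta\in[\beta',\beta_1]$, $p_*(\beta)$ is interior to $J$, and $\partial_p\Phi(\beta,p,1)$ has the sign of $p_*(\beta)-p$ on $J$.
\end{lemma}

Part (a) covers all $3+4$ models, since there $\cm=q^{-1/2}(a+bq)^{-1/2}$ is log-convex. By part (b), $p_*$ is the unique maximizer of the potential on $J$. We write $\Phi_*(\beta)=\Phi(\beta,p_*,1)$ and $e_*(\beta)=\Phi_*'(\beta)=\partial_\beta\Phi(\beta,p_*,1)$.

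\section{The dynamics}\label{sec:dyn}

Throughout, $N\to\infty$ at fixed time. Probabilities refer to the disorder, the initial condition and the thermal noise.

\subsection{The case $T_s<T'<T_d$}

\begin{theorem}\label{main}
Let $T_s<T'<T_d$, assume (A), and draw $x_0$ from the Gibbs measure at $T'$. Given $\beta_1>\beta'$, $n\ge1$ and $\delta>0$, there are $\eps,t_0>0$ with the following property. Let $\beta(\cdot)$ be any $\eps$-Lipschitz schedule with values in $[\beta',\beta_1]$, with $\beta(0)=\beta'$ and with at most $n$ monotone pieces. Then for every $t\ge t_0$, with probability tending to one,
\be
|\la x_t,x_0\ra-p_*(\beta(t))|\le\delta,\qquad|H(x_t)/N-e_*(\beta(t))|\le\delta .
\ee
\end{theorem}

Above $T_\ag=1/\beta_\ag$ this confirms the known state-following solution \cite{BFP}. Below $T_\ag$ the result is
\be\label{frozen}
p_*=p_\ag,\qquad e_*=\beta'f(p_\ag)+\cm(q_\ag)f'(q_\ag)+\int_{q_\ag}^{q}\sqrt{f''(v)}\,dv+\beta\theta(q,1),
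\ee
where $q\ge q_\ag$ solves $\beta^2(1-q)^2f''(q)=1$. The bounds are uniform in $t$, so waiting at the final temperature changes nothing. Since schedules may reverse, the theorem also gives a memory effect: after a slow excursion to any positive temperature below $T_\ag$ and back to $T'$, the overlap returns to $q_e$.

The example of Ref.~\onlinecite{CCGR} has $f=q^3/2+(0.45)^2q^4/2$, $T'=0.653$ and $T_\ag\simeq0.527$. For these values Ref.~\onlinecite{Sun} finds that the Franz--Parisi minimum disappears at $T\simeq0.355$, and the one-step dynamical solution at $T\simeq0.288$. By Theorem \ref{main}, under slow cooling the overlap rises from $q_e\simeq0.55$ to $p_\ag\simeq0.60$ and then keeps that value at all lower temperatures.

\subsection{Cooling from infinite temperature}

The threshold depth on the sphere of squared radius $q$ is \cite{CK,FFRT}
\be
e_{\rm th}(q)=\cm(q)f'(q)+y_{\rm th}(q)f(q),\qquad y_{\rm th}(q)=\cm(q)\Big[\frac{f''(q)}{f'(q)}-\frac1q\Big].
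\ee
The value $e_{\rm th}(1)$ is the classical prediction for a quench to $T=0$.

\begin{theorem}\label{cool}
Let $\cm$ be convex on $(0,\infty)$, let $x_0$ be uniform, and put
\be
e_{\rm cool}=e_{\rm th}(q_d)+\int_{q_d}^1\sqrt{f''(v)}\,dv .
\ee
For each $\delta>0$ and each sufficiently large $\beta_1$ there is $\eps>0$ with the following property. For every nondecreasing $\eps$-Lipschitz schedule with $0<\beta(0)\le\eps$, and every $t$ with $\beta(t)=\beta_1$, we have $H(x_t)/N\ge e_{\rm cool}-\delta$ with probability tending to one. Moreover $e_{\rm cool}>e_{\rm th}(1)$ unless the model is pure.
\end{theorem}

For $f=(q^3+q^4)/2$ one finds $e_{\rm cool}\simeq1.6964$, against $e_{\rm th}(1)=71/42\simeq1.6905$.

\section{Accessible states}\label{sec:acc}

\subsection{The large-$N$ limit}

The thermalized initial condition is handled by planting (Appendix \ref{app:real}). Thus $x_0=\sigma$ is uniform and $H(x)=H^0(x)+N\beta'f(\la x,\sigma\ra)$, where $H^0$ is an independent copy of the original model. For Theorem \ref{cool} we drop $\sigma$ and set $\beta'=p=0$.

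Let $\K_0=\mathbb R\sigma\oplus\mathcal N$, with $|\sigma|=1$. Here $\mathcal N$ is a Hilbert space of noise, to which we add orthogonal \emph{fresh} summands when needed. Define a graded Hilbert space by
\[
\K=\K_0\oplus\bigoplus_{k:\gamma_k\ne0}{\rm Sym}^{k-1}\K,
\]
where $\K_0$ has degree $0$ and a product has degree one plus the sum of the degrees of its factors. This determines each degree from the lower ones. Put
\be
g(u)=\bigoplus_k\sqrt k\,\gamma_k\,u^{\otimes(k-1)},\qquad\En(u)=\la u,g(u)\ra+\beta'f(\la u,\sigma\ra).
\ee
Then $\la g(u),g(v)\ra=f'(\la u,v\ra)$, and differentiation gives
\be\label{Dg}
Dg(u)^*g(v)=f''(\la u,v\ra)\,v,\qquad Dg(u)^*Dg(u)=f''(|u|^2)+f'''(|u|^2)\,u\la u,\cdot\ra .
\ee
Also $Dg(u)^*$ vanishes on $\K_0$, and $\nabla\En(u)=g(u)+Dg(u)^*u+\beta'f'(\la u,\sigma\ra)\sigma$.

Appendix \ref{app:real} attaches to each $u\in\K$ a sequence of random vectors $X\in\mathbb R^N$ that \emph{realizes} $u$, unique up to $o(1)$ in $L^2$. The correspondence is linear and preserves scalar products in the limit. Moreover $H(X)/N\to\En(u)$, and $\nabla H(X)$ realizes $\nabla\En(u)$. Here $H$ and $\En$ are smoothly cut off outside a ball containing all the spheres we use, so that their gradients are bounded and Lipschitz uniformly in $N$.

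An \emph{accessible state}, or simply a state, is a realization of some $u$ along an infinite set of values of $N$. In words, it is an $L^2$ limit of outputs of finitely many gradient evaluations and linear operations, applied to $\sigma$ and to Gaussian noise. Its entropy given a sigma-field $\G$ is
\[
S(X|\G)=\lim_N N^{-1}{\rm Ent}(X|\G)-\tfrac12\log2\pi e ,
\]
where ${\rm Ent}$ is the differential entropy. We always condition on $H$ and $\sigma$, and write $S(X)$ if there is no other conditioning. We pass to subsequences freely, so that bounded quantities converge.

If $\F$ denotes everything generated before some fresh noise is introduced, we write $P$ for the projection of $\K$ onto the subspace built without that noise. It satisfies $Pg(u)=g(Pu)$.

\subsection{Entropy production}

We use the pair of equations
\be\label{pair}
dX=(\nabla H(X)-\mu X+h)\,dt+\sqrt{2T}\,dB,\qquad du=(\nabla\En(u)-\mu u+h)\,dt+\sqrt{2T}\,dB .
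\ee
The multiplier $\mu(t)$ is deterministic, and we use the same letter for $h(t)\in\K$ and its realization. In the second equation $B_t$ is the indicator of $[0,t]$ in a fresh copy of $L^2(\mathbb R_+)$. By Euler approximation, $X_t$ realizes $u_t$.

The \emph{band dynamics} with anchor $a\in\K$ is the choice $h=\nu a$ with
\be\label{band}
\mu=\frac{\la u-a,\nabla\En(u)\ra+T}{r-|a|^2},\qquad\nu=\mu-\frac{\la a,\nabla\En(u)\ra}{|a|^2},
\ee
and $h=0$ if $a=0$. The increments of $B$ are orthogonal to the past, so $d|u|^2/dt=2\la u,\text{drift}\ra+2T$. It follows that the band dynamics preserves the constraints $|u|^2=r$ and $\la u-a,a\ra=0$.

Let $h$ be $\G$-measurable, with $\G$ independent of $B$, and let $\rho$ be the density of $X$ given $\G$. It is smooth and positive for $t>0$. Put
\be
I_N=\Ex\,|\nabla H(X)-\mu X+h-T\nabla\log\rho(X)|^2,\qquad F_N=S_N+\beta\,\Ex H(X)/N,
\ee
where $S_N$ is the entropy before the limit. The Fokker--Planck equation gives
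\be\label{exact}
\dot S_N+\beta\frac d{dt}\frac{\Ex H}N-\frac{\beta\mu}2\frac d{dt}\Ex|X|^2+\beta\,\Ex\Big\la h,\frac d{dt}\Ex[X|\G]\Big\ra=\beta I_N .
\ee
In the band dynamics the last two terms on the left tend to zero boundedly, by It\^o's formula. So on bounded time intervals
\be\label{second}
F_N(t)-F_N(s)=\int_s^t\En(u)\,d\beta+\int_s^t\beta I_N\,dt+o(1).
\ee
We have $S_N\le\frac12\log\Ex|X|^2$. Also, Stam's inequality gives $\dot S_N\ge-C+Te^{-2S_N}$, so $S_N(1)\ge-C$ whatever the initial law.

\subsection{Local equilibrium}

A \emph{local equilibrium} is a sequence of states $X^j$ with smooth positive densities given $\G$, realizing vectors $u_j$ with $|u_j|^2\to r$. It comes with parameters $\beta_j\to\beta>0$, $\mu_j\to\mu$ and bounded $h_j$, such that $\lim_j\limsup_NI_N=0$. Limits below are taken as $j\to\infty$, and we usually omit the index $j$. The \emph{frozen dynamics} is (\ref{pair}) started from $X^j$ with these constant parameters.

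\begin{lemma}\label{loc}
A local equilibrium has a plateau $q\in[0,r)$ and a center $m=m_j\in\K$ with the following properties, where $\chi=\beta(r-q)$ and $\lambda=1/\chi+\chi f''(q)$.

(i) $\mu=M(q)\le M(v)$ for $q\le v<r$. In particular $\chi^2f''(q)\le1$.

(ii) $|m|^2\to q$ and $\la m,u\ra\to q$. For bounded $\G$-measurable $a$ we have $\la m-u,a\ra\to0$. Also $q\ge\lim\Ex|\Ex[X|\G]|^2$.

(iii) $\nabla\En(m)-\lambda m+h\to0$ and $\En(u)-\En(m)\to\beta\theta(q,r)$.

The center is realized by the conditional mean of the frozen dynamics at a time $\tau_j\to\infty$. This time may grow as slowly as we wish, which changes $m$ by $o(1)$.
\end{lemma}

The next lemma says that the only stable {\sc tap} solutions within reach are the replica symmetric ones.

\begin{lemma}\label{tap}
Let $|m_j|^2\to q$, $\la m_j,\sigma\ra\to p$ and $\nabla\En(m_j)-\lambda m_j+h_j\to0$, where $\lambda=1/\chi+\chi f''(q)$ and $\chi>0$.

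(a) If $\chi^2f''(q)<1$ and $h_j\in\mathbb R\sigma$, then $q-p^2=\chi^2f'(q)$ and $\En(m_j)\to\beta'f(p)+\chi f'(q)$. If $h_j=0$, then also $p=\beta'\chi f'(p)$.

(b) If $\chi^2f''(q)=1$ and $h_j\in\mathbb R\sigma$, then $(q-p^2)f''(q)\ge f'(q)$.

(c) If $\chi^2f''(q)<1$ and $Ph_j=h_j$, then $m_j-Pm_j\to0$.
\end{lemma}

So a local equilibrium with $h\in\mathbb R\sigma$ and $p>0$ has $\beta(r-q)=\chi(p,q)$. It is \emph{stable} if $q<\bar q(p)$ and \emph{marginal} otherwise. For $p=0$, the inequality $qf''\ge f'$ shows that either $q=0$ or $\chi=\cm(q)$.

\section{The constrained complexity}\label{sec:cc}

\begin{theorem}[Extremizing principle]\label{ext}
For regular $(\beta,p,r)$, the supremum of $S(X)+\beta\En(u)$ over accessible states with $|u|^2=r$ and $\la u,\sigma\ra=p$ equals $\Phi(\beta,p,r)$.
\end{theorem}

\begin{proof}
Call the supremum $F^*(r)$. Gaussians maximize entropy, and $p\sigma$ plus Gaussian noise is accessible. Therefore $F^*$ is finite, and $F^*(r)-\frac12\log(r-p^2)\to\beta\beta'f(p)$ as $r\downarrow p^2$. The same limit holds for $\Phi$, because $q-p^2=O((r-p^2)^2)$.

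Dilating $X-p\sigma$ by a factor $b$ adds $\log b$ to the entropy. So if a state has value $F$, its dilation to squared radius $r'$ has value
\be\label{dil}
F+\tfrac12\beta\mu\,(r'-r)+O((r'-r)^2),
\ee
with $\mu$ given by (\ref{band}) for $a=p\sigma$. In particular $F^*$ is locally Lipschitz.

Let $r$ be a point of differentiability. Take a state with value at least $F^*(r)-1/j$, and run the band dynamics with anchor $p\sigma$ for unit time. The value cannot exceed $F^*(r)$. By (\ref{second}), there are times $t_N\in(0,1]$ at which $\beta I_N\le1/j+o(1)$. Along a subsequence $t_N$ converges, so that $X_{t_N}$ is a state. These states form a local equilibrium whose value tends to $F^*(r)$.

By (\ref{dil}) and Lemma \ref{loc},
\be\label{env}
dF^*/dr=\tfrac12\beta\mu=\tfrac12\beta M(q).
\ee
By Lemma \ref{tap} and regularity, the plateau $q$ is the one in (\ref{Phi}). So $dF^*/dr=\partial_r\Phi$ almost everywhere on $(p^2,r)$, and we integrate.
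\end{proof}

We now split the entropy of a local equilibrium into an internal part
\[
s(\beta,q,r)=\tfrac12\log(r-q)-\tfrac12\beta^2\theta(q,r)
\]
and a \emph{complexity} $\Sigma=\lim S(X|\G)-s(\beta,q,r)$.

\begin{lemma}\label{pos}
If $M$ is strictly increasing on $[q,r)$, then $\Sigma\ge0$.
\end{lemma}

An upper bound on $\Sigma$ comes from keeping the center and replacing its thermal fluctuations by those of another temperature $1/y$.

\begin{lemma}\label{heat}
Consider a local equilibrium with $r=1$, $h=0$, no extra conditioning and $q>0$. Let $y>0$ and $r'=q+\beta(1-q)/y$, and suppose that $y(r'-v)<\cm(v)$ on $(q,r')$. Then there are states $X'$ with $|u'|^2=r'$, $\la u'-m,\sigma\ra\to0$ and
\be
\lim\,[S(X')+y\En(u')]\ge\Sigma+y\lim\En(m)+\tfrac12\log(r'-q)+\tfrac12y^2\theta(q,r').
\ee
\end{lemma}

Assume (A), and consider such a local equilibrium with $\beta\in[\beta',\beta_1]$ and $p\in J$. By openness and compactness there is $\kappa_0\in(0,\beta')$ such that $(y,p,r')$ is regular for $y=\beta-\kappa_0$, uniformly in $\beta$ and $p$. Put $\Delta=E(p,q)-\lim\En(m)$. Lemmas \ref{pos} and \ref{heat}, with Theorem \ref{ext} at $(y,p,r')$, give
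\be\label{Sig}
0\le\Sigma\le(\beta-\kappa_0)\Delta .
\ee
Let $e=\lim\En(u)$ and $F=\lim S+\beta e$. By Lemma \ref{loc}(iii) and (\ref{Sig}),
\be\label{key}
\partial_\beta\Phi(\beta,p,1)-e=\Delta\ge0,\qquad\Phi(\beta,p,1)-F=\beta\Delta-\Sigma\ge\kappa_0\Delta .
\ee
Thus the deficit in depth is at most \emph{linear} in the deficit in free entropy. This is what allows a Gronwall argument.

\section{The slow limit}\label{sec:slow}

By Appendix \ref{app:real}, it suffices to control $p(t)=\la u_t,\sigma\ra$ and $e(t)=\En(u_t)$ for the band dynamics with $a=0$ and $r=1$.

Call a time \emph{good} if $I_N(t)\le\eta$. We use the following compactness principle. Suppose a closed condition on $(\beta,\mu,p,e,F)$ holds for all local equilibria with $\beta$ in a compact subset of $(0,\infty)$. Then it holds to any prescribed accuracy at all good times in a bounded interval, provided $\eta$ is small and $N$ is large, and $\eta$ does not depend on the schedule or on the interval. Indeed, counterexamples with $\eta=1/j$, each consisting of a schedule and of times $t_N$ converging along a subsequence, would form a local equilibrium.

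\subsection{Proof of Theorem \ref{main}}

Here $u_0=\sigma$, and constants $C$ depend only on $f,\beta',\beta_1,n$. Let $D_N(t)=\Phi_*(\beta(t))-F_N(t)$. By (\ref{second}),
\be\label{D}
D_N(t)-D_N(s)\le\int_s^t(e_*-e)\,d\beta+o(1).
\ee
Since $F_N\le C$ and $F_N(1)\ge-C$, we have $\int_1^tI_N\le C$. So the bad times after time $1$ have measure at most $C/\eta$, and contribute at most $C\eps/\eta$ to (\ref{D}).

While $p(t)\in J$, Theorem \ref{ext} gives
\be\label{bar}
D_N(t)\ge\Phi_*(\beta)-\Phi(\beta,p(t),1)-o(1).
\ee
By Lemma \ref{pot}, as long as $D_N$ is small, $p(t)$ stays close to $p_*$ and cannot reach the boundary of $J$. Theorem \ref{ext} at $\beta\pm\zeta$ then gives
\[
\pm\zeta e\le\Phi(\beta\pm\zeta,p,1)-\Phi(\beta,p,1)+D_N+o(1),
\]
so $e(t)$ is close to $e_*$. It remains to show that $D_N$ becomes small and stays small.

\emph{The initial state.} For the constant schedule $\beta'$, the process (\ref{lang}) is stationary and reversible given $H$. Hence $\mu(t)=T'+\beta'f'(1)=M(0)$ and $p(t)\ge0$. There is a good time in $[1,t_0]$, where $t_0=2+C/\eta$. For small $\eps$, the functions $\beta,\mu,p$ on $[0,t_0]$ are close to those of the constant schedule.

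Consider therefore a local equilibrium with $\beta=\beta'$, $\mu=M(0)$ and $p\ge0$. We have
\be\label{M0}
M(v)-M(0)=T\,[v/(1-v)-\beta^2f'(v)] .
\ee
By (A) this is negative just below $q_e$, and it is positive above $q_e$. So Lemma \ref{loc}(i) forces $q=q_e$. Lemma \ref{tap}(a) gives $p=q_e$ and $\Delta=0$, and Lemma \ref{pos} gives $F\ge\Phi_*(\beta')$. Thus, for any $d'>0$, choosing $\eta$ and then $\eps$ small yields a time in $[1,t_0]$ at which $D_N\le d'$ and $p\in J$.

\emph{Local equilibria.} Let $p\in J$, $\beta\in[\beta',\beta_1]$ and $D=\Phi_*-F$. There are three cases.

If the equilibrium is stable, Lemma \ref{tap}(a) gives $\partial_p\Phi=0$ and $\Delta=0$. Hence $p=p_*$ and $e=e_*$.

If it is marginal and $\beta\ge\beta_\ag$, then $p$ and $p_*$ share the same $q$ in (\ref{Phi}). By (\ref{key}),
\[
0\le e_*-e=[\Phi_*-\Phi(\beta,p,1)]/\beta+\Delta\le D/\kappa_0 .
\]

Finally let it be marginal with $\beta<\beta_\ag$. Marginality means $\bar q(p)<1$ and $\beta\ge\cm(\bar q)/(1-\bar q)$, and this ratio increases with $p$ by (A). Since $p_*$ is stable, $p<p_*$. By (\ref{der}), $\partial_p\Phi/\beta$ is nondecreasing in $\beta$. Integrating from $p$ to $p_*$ gives
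\[
\partial_\beta\Phi(\beta,p_*,1)-\partial_\beta\Phi(\beta,p,1)\ge[\Phi_*-\Phi(\beta,p,1)]/\beta\ge0,
\]
so $e\le e_*$ by (\ref{key}). If moreover $\beta\le\beta_\ag-\zeta$, then $p$ is bounded away from $p_*$, and $D\ge d(\zeta)>0$.

In summary:
\begin{enumerate}
\item $e\le e_*$ always;
\item $e=e_*$ if $\beta\le\beta_\ag-\zeta$ and $D\le d(\zeta)/2$;
\item $e_*-e\le D/\kappa_0$ if $\beta\ge\beta_\ag$.
\end{enumerate}

\emph{One monotone piece.} Suppose $D_N\le d'$ and $p\in J$ at the start of a piece. Choose $\eta$ so that statements 1--3 hold at good times with error $\delta'$, and put $\omega=d'+C\delta'+C\eps/\eta$. On a heating piece, (\ref{D}) and statement 1 give $D_N\le\omega+o(1)$.

On a cooling piece, take $\omega<d(\zeta)/4$. By statement 2 and continuity, $D_N\le\omega+o(1)$ up to $\beta_\ag-\zeta$. Crossing the window $[\beta_\ag-\zeta,\beta_\ag]$ adds at most $C\zeta$. Afterwards, statement 3 and Gronwall's inequality give $D_N\le C(\omega+\zeta)+o(1)$. These bounds hold until $p$ leaves $J$, which by (\ref{bar}) does not happen if they are small.

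Choosing $\zeta$, then $d'$ and $\delta'$, then $\eta$, and then $\eps$, we make $D_N$ as small as we like throughout the piece. Induction over the $n$ pieces completes the proof.\hfill$\square$

\subsection{Proof of Theorem \ref{cool}}

Now $u_0$ is a unit noise vector and $F_N(0)=o(1)$. The entropy variational inequality, with reference law $H$ independent of $X\sim{\rm N}(0,r\,{\rm Id})$, gives for every state the annealed bound
\[
S+\beta\En(u)\le\Phi_a(\beta,r):=\tfrac12\log r+\tfrac12\beta^2f(r).
\]
Put $D^a=\Phi_a(\beta,1)-F$. As before, bad times contribute negligibly for small $\eps$ once $\beta$ is bounded away from $0$. The initial range $\beta\le\zeta_0$ changes $D^a$ by at most $C\zeta_0$, and $\zeta_0$ is arbitrary.

\emph{Down to $T_d$.} Consider a local equilibrium with $\beta\le\beta_d-\zeta$. If $q=0$, then $e=\beta f(1)=\partial_\beta\Phi_a$. Otherwise it is marginal, so $\beta$ and $q$ are bounded away from $0$, and $\mu-M(0)\ge c(\zeta)>0$ by (\ref{M0}). But (\ref{dil}) and the annealed bound give $|\mu-M(0)|\le C\sqrt{D^a}$. Hence $q=0$ whenever $D^a$ is below some $d(\zeta)>0$. As above, $D^a_N$ stays arbitrarily small up to $\beta_d-\zeta$. Since $\zeta$ is arbitrary, the same holds up to $\beta_d$.

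The annealed bound at all temperatures also gives $(e-\beta f(1))^2\le2f(1)D^a$. Integrating (\ref{second}), we find $D^a_N\le C\zeta^2$ on $[\beta_d,\beta_d+\zeta]$ for small $\eps$.

\emph{A comparison potential.} Let $E_c(q)=e_{\rm th}(q_d)+\int_{q_d}^q\sqrt{f''}$. For $\beta\ge\beta_d$ and $r\ge1$ define
\[
\Psi(\beta,r)=\Sigma_d+\beta E_c(q)+\tfrac12\log(r-q)+\tfrac12\beta^2\theta(q,r),
\]
where $q$ is the largest root of $\beta(r-q)=\cm(q)$, and the constant $\Sigma_d$ is fixed by $\Psi=\Phi_a$ at $(\beta_d,1)$. By Appendix \ref{app:pot}, $\cm(q_d)=\beta_d(1-q_d)$, and $\cm'>-\beta_d$ on $[q_d,\infty)$. So $q\ge q_d$, and $\Psi$ is smooth, with $\partial_r\Psi=\beta M(q)/2$ and $\partial_\beta\Psi=E_c+\beta\theta$.

Using (\ref{mct}) we get $y_{\rm th}(q_d)=\beta_d$, and hence $\partial_\beta\Psi=\beta_df(1)=\partial_\beta\Phi_a$ at $(\beta_d,1)$. Therefore $D_N:=\Psi(\beta,1)-F_N\le C\zeta^2$ at $\beta_d+\zeta$.

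Let $F^*(r)$ be the supremum of $S+\beta_d\En$ over states with $|u|^2=r$. The argument for (\ref{env}) applies with $a=0$. The plateau $q'$ that appears there is zero or marginal, so $q'\le q$, and $M(q')\le M(q)$ by Lemma \ref{loc}(i). Starting from the annealed bound at $r=1$, we obtain
\be\label{Fd}
F^*(r)\le\Psi(\beta_d,r),\qquad r\ge1 .
\ee

\emph{Below $T_d$.} For $\beta>\beta_d$ and $r=1$, the marginality equation has two roots $v_1<v_2$, and $M$ decreases between them. Also $M(q_d)<M(0)$. By Lemma \ref{loc}(i), every local equilibrium has plateau $q=v_2$.

Lemma \ref{heat} applies with $y=\beta_d$, because $v+\cm(v)/\beta_d$ is strictly increasing on $[q_d,\infty)$. Together with (\ref{Fd}) it gives $\Sigma\le\Sigma_d+\beta_d\Delta$, where now $\Delta=E_c(q)-\lim\En(m)=\partial_\beta\Psi-e$. Hence
\[
D=\beta\Delta+\Sigma_d-\Sigma\ge(\beta-\beta_d)(\partial_\beta\Psi-e).
\]
We apply Gronwall's inequality to the positive part of $D_N$, starting at $\beta_d+\zeta$. For small $\eps$ it gives $D_N\le C\zeta(\beta-\beta_d)$, which is arbitrarily small. Since $S\le0$, we have $e\ge(\Psi-D_N)/\beta-o(1)$. Finally, $\Psi(\beta,1)/\beta\to E_c(1)=e_{\rm cool}$ as $\beta\to\infty$.

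\emph{Comparison with the threshold.} Differentiation gives
\be
\sqrt{f''}-e_{\rm th}'=(y_{\rm th}+\cm')\,\frac{f\,(qf''+f')-qf'^2}{qf'} .
\ee
By Cauchy--Schwarz, the fraction is positive unless the model is pure. For the first factor, consider the line $\ell(v)=\cm(q)+y_{\rm th}(q)(q-v)$. It satisfies $\int_0^q\ell^{-2}=f'(q)=\int_0^q\cm^{-2}$. If $y_{\rm th}(q)\le-\cm'(q)$, convexity would give $\ell\le\cm$ on $(0,q)$, strictly near $0$, which is impossible. So the first factor is positive too. Integrating over $[q_d,1]$ gives $e_{\rm cool}>e_{\rm th}(1)$.\hfill$\square$

\section{Summary and perspectives}\label{sec:sum}

We have obtained three results. (i) The best free entropy accessible at fixed overlap with the initial configuration is the explicit potential (\ref{Phi}), whenever the parameters are regular. (ii) For $T_s<T'<T_d$ and under (A), slow dynamics follows the local maximum of this potential at all $0<T\le T'$. The state is not lost, and its overlap freezes at $T_\ag$. (iii) For non-pure models with convex $(f'')^{-1/2}$, slow cooling from infinite temperature ends strictly below the threshold energy.

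Some questions remain open. A sudden quench from $T'$ to $T<T_\ag$, the protocol of Ref.~\onlinecite{CCGR}, dissipates a finite amount of free energy. Theorem \ref{ext} bounds its outcome but does not determine it. We expect $e_{\rm cool}$ to be the exact depth of a slow cooling, but we have proved only the lower bound, and we have not proved that a quench stops at the threshold. Times that diverge with $N$, and mixtures that violate (A), are not covered.

\appendix

\section{The potential}\label{app:pot}

\emph{Proof of Lemma \ref{pot}(a).} Let $T'\le T_d$. The function $\psi(v)=\beta'^2f'(v)-v/(1-v)$ increases exactly where $G(v)=\cm(v)-\beta'(1-v)$ is negative. Since $G$ is convex and positive near $0$ and $1$, this set is an interval $(v_1,v_2)$, and $G'>0$ from $v_2$ on. So $\psi$ decreases from $0$, rises to $\psi(v_2)\ge0$, and decreases again.

At $T'=T_d$ we have $\psi(v_2)=0$, so $q_d=v_2$. This gives the facts used in Section \ref{sec:slow}. For $T'<T_d$ we have $q_e>v_2$. Then $G>0$ and $\cm+(1-v)\cm'=G+(1-v)G'>0$ on $[q_e,1]$, which is (A).

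\emph{Proof of Lemma \ref{pot}(b).} Let $\kappa(v)=vf''(v)/f'(v)-1$. It is positive and nondecreasing, and strictly increasing unless $f$ is pure. The stability condition $q<\bar q(p)$ reads $(q-p^2)\kappa(q)<p^2$.

Put $\hat\chi(p)=p/(\beta'f'(p))$ and $\bar\chi(p)=\cm(\bar q(p))$. Their logarithmic derivatives with respect to $\log p$ are $-\kappa(p)$ and $-\kappa(\bar q)$. While $\hat\chi<\bar\chi$, define $\hat q(p)<\bar q(p)$ by $\chi(p,\hat q)=\hat\chi$, and put $\hat\beta=\hat\chi/(1-\hat q)$. This parametrizes (\ref{rs}). By (A), it is valid at $p=q_e$, where $\hat q=q_e$ and $\hat\beta=\beta'$. Differentiation gives
\[
\hat q'=\frac{2\hat q}p\;\frac{p^2-(\hat q-p^2)\kappa(p)}{p^2-(\hat q-p^2)\kappa(\hat q)} .
\]
So $\hat q'\ge2\hat q/p$ while $\hat q\ge p$, and hence $\hat q>p$ for $p>q_e$. Since $\kappa(p)\le\kappa(\hat q)<p^2/(\hat q-p^2)\le\hat q/(1-\hat q)$, we get
\[
p\,(\log\hat\beta)'\ge-\kappa(p)+2\hat q/(1-\hat q)>0 .
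\]
The branch therefore continues until $\hat\beta\to\infty$, or until $\hat\chi=\bar\chi$ at a point $p_\ag<q_\ag<1$. In a pure model $\hat\chi/\bar\chi$ is constant, so the second case does not occur. Otherwise $\kappa(q_\ag)>\kappa(p_\ag)$, so $\hat\chi>\bar\chi$ just above $p_\ag$.

Take $J=[p_-,p_+]$ with $p_-$ slightly below $q_e$. If $\beta_\ag\le\beta_1$, take $p_+$ slightly above $p_\ag$. Otherwise take $p_+$ on the branch, with $\hat\beta(p_+)>\beta_1$. Then $\bar q>q_e$ on $J$.

By (A), $\chi(p,v)/(1-v)$ increases strictly from $0$ to $\infty$ on $[p^2,1)$. So $q$ in (\ref{Phi}) is unique and increases with $\beta$, and $v+\chi(p,v)/\beta>1$ for $v>q$. On $[\bar q,q]$ we have $-\cm'(v)<\cm(v)/(1-v)\le\beta$. This proves regularity.

Finally, by (\ref{der}), $\partial_p\Phi$ has the sign of $\chi(p,\min(q,\bar q))-\hat\chi(p)$. On the branch this is the sign of $\beta-\hat\beta(p)$, and above $p_\ag$ it is negative. At $p_\ag$ it is negative for $\beta<\beta_\ag$ and zero for $\beta\ge\beta_\ag$.\hfill$\square$

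\section{Realizations and planting}\label{app:real}

We use the standard fact that the normalized operator norms of the coupling tensors have bounded moments, and are bounded by a constant on an event $\Omega_N$ of probability $1-e^{-cN}$. The cut-off Hamiltonian is $\varphi(|x|^2)H(x)$ on $\Omega_N$ and $0$ elsewhere. Here $\varphi$ is smooth, compactly supported, and equal to $1$ on a large interval.

Realize $\sigma$ by itself, and realize $\mathcal N$ by $N$ independent isonormal Gaussian processes. This defines $\phi^N$ for $\phi\in\K_0$. Consider a finite recursion $u_\ell=\phi_\ell+\sum_{i<\ell}a_{\ell i}\,g(u_i)$ with $\phi_\ell\in\K_0$, and set
\[
x_\ell=\phi_\ell^N+\sum_{i<\ell}a_{\ell i}z_i,\qquad z_\ell=\nabla H^0(x_\ell)-\sum_{i<\ell}a_{\ell i}f''(\la u_\ell,u_i\ra)\,x_i .
\]
State evolution (Ref.~\onlinecite{EMS}, Proposition 3.1) says that the empirical second moments of $(\phi_\ell^N,z_\ell)$ converge in probability to those of a Gaussian family. In this family the $z$'s are independent of the $\phi$'s and have covariance $f'(\la u_\ell,u_i\ra)$. In other words, the Gram matrix converges to that of $(\phi_\ell,g(u_\ell))$.

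That proposition allows Lipschitz functions of one i.i.d.\ side variable. This suffices, because finitely many independent Gaussians are $L^2$ limits of such functions, and the recursion is continuous in its inputs on $\Omega_N$. The moment bounds upgrade the convergence to $L^2$.

The vectors $u_\ell$ arising in this way form a linear subspace, which is dense in $\K$ by induction on the degree. We say that $X$ realizes $u$ if $\limsup_N(\Ex|X-x_\ell|^2)^{1/2}\le|u-u_\ell|$ for all of them. Realizations exist by a diagonal argument. By (\ref{Dg}), $\nabla H^0(x_\ell)$ realizes $g(u_\ell)+Dg(u_\ell)^*u_\ell$. Integrating along rays gives $H(x_\ell)/N\to\En(u_\ell)$. With the cutoff, both statements extend to all $u$ by continuity.

\emph{Conditional means.} Let $X$ be produced by (\ref{pair}) with noise that is fresh for $\F$, and let $\tilde X$ be a copy using independent fresh noise. Then $\la X,\tilde X\ra\to|Pu|^2$, and $Pu$ has an $\F$-measurable realization. It follows that $\Ex[X|\F]$ realizes $Pu$.

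Moreover, the two copies of $W=X-\Ex[X|\F]$ are asymptotically orthogonal. After truncating $|W|$, this says that the conditional second-moment operator of $W$ tends to zero in Hilbert--Schmidt norm. Hence
\be\label{orth}
\la W,V\ra\to0\quad\text{in probability}
\ee
for every $V$ of tight norm that is independent of $W$ given $\F$.

\emph{The spherical dynamics.} Let $\hat x$ solve $d\hat x=[\nabla H-\varphi(|\hat x|^2)(\la\hat x,\nabla H\ra+T)\hat x]\,dt+\sqrt{2T}\,dB$. It realizes the band dynamics with $a=0$ and $r=1$. Equation (\ref{lang}) differs from it by a drift $O(1/N)$ and by a martingale with quadratic variation $O(t/N)$ in the norm $|\cdot|$. By Gronwall's inequality, for each $\delta>0$ we have $|x_t-\hat x_t|\le\delta$ with probability $1-e^{-cN}$.

On $\Omega_N$, both $\la\hat x_t,\sigma\ra$ and $H(\hat x_t)/N$ are $CN^{-1/2}$-Lipschitz in the couplings and in $B$. By Gaussian concentration, $\la x_t,\sigma\ra\to p(t)$ and $H(x_t)/N\to e(t)$, and deviations are exponentially unlikely.

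\emph{Planting.} The planted law of $(H,x_0)$ has density $Z/\Ex Z$ with respect to the law in Theorem \ref{main}, where $Z$ is taken at $\beta'$. So an event of planted probability $e^{-cN}$ has true probability at most $e^{-cN/2}+\mathbb P(Z<e^{-cN/2}\Ex Z)$. This tends to zero for $T'>T_s$. This is the transfer argument of Ref.~\onlinecite{ACO}.

\section{Local equilibrium}\label{app:loc}

\emph{A representation.} Let $u_t$ solve (\ref{pair}) where the cutoff is inactive, with $Ph=h$ and with $z_0=u_0-Pu_0\in\K_0$. Put $C(t,s)=\la u_t,u_s\ra$, $m_t=Pu_t$ and $Q(t,s)=\la m_t,m_s\ra$. Define $R$ by
\be\label{R}
\partial_tR(t,s)=-\mu(t)R(t,s)+\int_s^tR(t,v)f''(C(t,v))R(v,s)\,dv,\qquad R(s,s)=1 .
\ee
Its Picard series is dominated by a Catalan series. So $R$ exists for all times, and depends continuously on $\mu$ and $C$. Write
\be\label{rep}
u_t=o_t+R(t,0)z_0+\int_0^tR(t,s)\big[g(u_s)\,ds+\sqrt{2T}\,dB_s\big].
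\ee
By (\ref{Dg}) and (\ref{R}), the remainder solves
\[
\dot o_t=-\mu o_t+\int_0^tR(t,s)f''(C(t,s))\,o_s\,ds+Dg(u_t)^*o_t+\beta'f'(\la u_t,\sigma\ra)\sigma+h .
\]
Differentiating $Pg(u)=g(Pu)$ shows that $Dg(u)^*P=PDg(Pu)^*=Dg(Pu)^*P$. Hence $o_t\in P\K$ for all $t$. Projecting (\ref{rep}) gives $m_t=o_t+\int_0^tR(t,s)g(m_s)\,ds$, and consequently
\begin{align}
\dot m_t&=\nabla\En(m_t)-\mu m_t+h+\int_0^tR(t,s)\,[f''(C(t,s))-f''(Q(t,s))]\,m_s\,ds,\label{dtap}\\
\En(u_t)&=\En(m_t)+\int_0^tR(t,s)\,[f'(C(t,s))-f'(Q(t,s))]\,ds.\label{den}
\end{align}

\emph{Proof of Lemma \ref{loc}.} Let $X_t$ be the frozen dynamics, and let $P$ refer to time $0$. Given $\G$, let $Y$ solve $dY=T\nabla\log\rho(Y)\,dt+\sqrt{2T}\,dB$ with the same noise and initial point. This diffusion is reversible with a finite measure, so it does not explode and is stationary. By stationarity and Gronwall's inequality,
\[
\Ex|X_t-Y_t|^2\le t^2e^{Ct}I_N .
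\]

By the spectral theorem, $c_N(t)=\Ex\la Y_0,Y_t\ra$ is the Laplace transform of a positive measure. This measure has mass $\Ex|X|^2$, first moment $T$ and bounded second moment. Its atom at $0$ is at least $\Ex|\Ex[X|\G]|^2$. Along subsequences, $c_N$ converges to a completely monotone function $c$ with $c(0)=r$ and $c'(0)=-T$. Put $q=c(\infty)$.

Reversibility gives $\Ex\la\Ex[Y_t|Y_0,\G],\Ex[Y_s|Y_0,\G]\ra=c_N(t+s)$. It also gives $\Ex\la Y_t,T\nabla\log\rho(Y_v)\ra=c_N'(t-v)$ for $v\le t$. Inserting the equation for $Y$, we get
\[
\sqrt{2T}\,\Ex\la Y_t,B_s\ra=2[c_N(t-s)-c_N(t)],\qquad s\le t .
\]
On the other hand, (\ref{rep}) gives $\la u_t,B_s\ra=\sqrt{2T}\int_0^sR(t,v)\,dv$. So as $j\to\infty$, locally uniformly,
\[
C(t,s)\to c(|t-s|),\qquad Q(t,s)\to c(t+s),\qquad R(t,s)\to R(t-s):=-\beta c'(t-s)\ge0 .
\]
In particular the cutoff is inactive on any bounded time interval, for large $j$.

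Let $\chi_t=\int_0^tR=\beta(r-c(t))$. Integrating (\ref{R}) gives
\[
0\le R(t)=1-\mu\chi_t+\int_0^tR(s)f''(c(s))\,\chi_{t-s}\,ds\le\chi_t\,[M(c(t))-\mu].
\]
So $\mu\le M(v)$ on $(q,r)$. Letting $t\to\infty$ in the equality gives $\mu=M(q)$. This proves (i).

We have $\lim_j|m_t-m_s|^2=c(2t)+c(2s)-2c(t+s)$, which tends to $0$ as $t,s\to\infty$. Take $m=m_{\tau_j}$ with $\tau_j\to\infty$ slowly. Then (ii) follows from the limits above and from the stationarity of $Y$ given $\G$.

For (iii), average (\ref{dtap}) over $[\tau_j,\tau_j+1]$. Since $R$ is integrable, the memory term is $[\beta(f'(r)-f'(q))-\chi f''(q)]\,m+o(1)$. With $\mu=M(q)$, this gives the first claim. The integral in (\ref{den}) tends to $\beta(f(r)-f(q))-\chi f'(q)=\beta\theta$. Finally $\En(u_{\tau_j})-\En(u_0)\to0$ by stationarity.\hfill$\square$

\section{The accessible {\sc tap} solutions}\label{app:tap}

We prove Lemma \ref{tap}. Let $\eta\to0$ be the norm of the residual $\nabla\En(m)-\lambda m+h$. Unless indicated otherwise, derivatives of $f$ are evaluated at $|m|^2$.

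For $\vartheta,\alpha\in[0,1]$ define an operator $0\le\Gamma\le1$ on $\K$ recursively. On $\K_0$ it multiplies the fresh noise by $\alpha$ and fixes the rest. On ${\rm Sym}^{k-1}\K$ it acts as $\vartheta\,\Gamma^{\otimes(k-1)}$. Thus $\Gamma g(u)=\vartheta g(\Gamma u)$. Let $L=1-\Gamma$ and $d=\la m,Lm\ra$. By Cauchy--Schwarz and the convexity of $f'$,
\be\label{cs1}
\la g(m),Lm\ra^2\le d\,[f'-\vartheta f'(|m|^2-d)]\le d\,[(1-\vartheta)f'+f''d].
\ee

Next, $Dg(m)Lm=\bigoplus_k\sqrt k\,\gamma_k(\sum_iL_i)\,m^{\otimes(k-1)}$, where $L_i$ acts on the $i$th factor. The $L_i$ commute, and on each ${\rm Sym}^{k-1}\K$ we have $L\ge1-\prod_i(1-L_i)$. The second moment inequality for independent events with probabilities $a_i$ reads
\[
\Big(\sum_ia_i\Big)^2\le\Big[1-\prod_i(1-a_i)\Big]\Big[\sum_ia_i+\sum_{i\ne i'}a_ia_{i'}\Big].
\]
Applying it to the joint spectrum of the $L_i$, and using Cauchy--Schwarz, we get
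\be\label{cs2}
\la m,Dg(m)Lm\ra^2\le d\,[f''d+f'''d^2].
\ee

Suppose that $Lh=0$, and take the scalar product of the residual with $Lm$. By (\ref{cs1}) and (\ref{cs2}),
\[
(\lambda-2\sqrt{f''})\sqrt d\le\sqrt{(1-\vartheta)f'}+\sqrt{f'''}\,d+\eta .
\]
If $\chi^2f''(q)<1$, the coefficient on the left is bounded below by a positive constant. For small $1-\vartheta$ and $\eta$, the inequality then excludes an interval of values of $d$. But $d$ is continuous in $(\vartheta,\alpha)$ and vanishes at $(1,1)$. Hence
\be\label{gap}
d\le C(1-\vartheta+\eta^2).
\ee

\emph{(c)} Take $\vartheta=1$ and decrease $\alpha$ to $0$, where $\Gamma=P$. Then (\ref{gap}) is the claim.

\emph{(a)} Take $\alpha=1$, and let $\Pi_n$ project onto degrees at least $n$. Since $(1-\vartheta^n)|\Pi_nm|^2\le d$, (\ref{gap}) shows that $\limsup_j|\Pi_nm|\to0$ as $n\to\infty$.

Let $w=m-\chi g(m)-\la m,\sigma\ra\sigma$, which is orthogonal to $\sigma$. By (\ref{Dg}), the equation for $m$ becomes $w=\chi Dg(m)^*w+o(1)$, modulo $\sigma$. The operator $Dg(m)$ raises the degree by at least one. So (\ref{Dg}) gives, for every $n\ge0$,
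\[
|\Pi_nw|\le\chi\sqrt{f''+f'''|\Pi_nm|^2}\;|\Pi_{n+1}w|+o(1).
\]
For some fixed large $n$ the prefactor is bounded by a constant less than $1$, so $\Pi_nw\to0$. Descending in $n$ gives $w\to0$, that is, $m=\chi g(m)+p\sigma+o(1)$. The formulas for $q$ and $\En(m)$ follow. The component of the equation along $\sigma$ gives the formula for $p$.

\emph{(b)} Let $z=m-\la m,\sigma\ra\sigma$ and $a=q-p^2$, and suppose that $af''(q)<f'(q)$. If $a=0$, the equation gives $g(m)\to0$, which is impossible since $q>0$.

Otherwise let $\omega$ be the cosine of the angle between $z$ and $g(m)$, and let $\Pi$ project onto the orthogonal complement of $m$ and $\sigma$. Then $|\Pi g(m)|^2=f'(1-\omega^2)$. By (\ref{Dg}), $\Pi Dg(m)^*g(m)=0$ and $\|\Pi Dg(m)^*\|^2\le f''$. Hence $|\Pi Dg(m)^*m|^2\le f''|z|^2(1-\omega^2)$.

The sum $\Pi g(m)+\Pi Dg(m)^*m$ tends to zero, so $\omega^2\to1$. Thus $z=\chi'g(m)+o(1)$ with $\chi'^2=a/f'(q)<1/f''(q)$. The equation now gives $\lambda=1/\chi'+\chi'f''(q)$, so $|\lambda|>2\sqrt{f''(q)}$. This contradicts $\chi^2f''(q)=1$.\hfill$\square$

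\section{Bounds on the complexity}\label{app:ent}

\emph{Proof of Lemma \ref{pos}.} For $b>0$ let $Y=bX+\sqrt b\,G$, with $G$ a fresh standard Gaussian vector, and put $V(b)=\Ex|X-\Ex[X|\G,Y]|^2$. The integrated I-MMSE formula \cite{GSV} reads
\[
S_N=\frac12\int_0^\infty\Big[V(b)-\frac1{1+b}\Big]db .
\]
Conditioning on $Y$ adds $Y-bx$ to $\nabla\log\rho$. So $X$ is also a local equilibrium given $(\G,Y)$, with multiplier $\mu+Tb$ and field $h+TY$.

Let $v(b)\in[q,r)$ solve $M(v)=M(q)+Tb$. By Lemma \ref{loc}(i) the new plateau is at most $v(b)$, and by Lemma \ref{loc}(ii) we have $\liminf V(b)\ge r-v(b)$. Integration by parts and Cauchy--Schwarz give $V(b)\ge1/(b+\Ex|\nabla\log\rho|^2)\ge1/(b+C)$, so Fatou's lemma applies. Substituting
\[
b=\frac1{r-v}-\frac1{r-q}-\beta^2[f'(v)-f'(q)],
\]
we find
\[
\lim S\ge\frac12\int_0^\infty\Big[r-v(b)-\frac1{1+b}\Big]db=\frac12\log(r-q)-\frac{\beta^2}2\int_q^r(r-v)f''(v)\,dv=s(\beta,q,r).\qquad\square
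\]

\emph{Proof of Lemma \ref{heat}.} Let $\F$ be the past at the start of the frozen dynamics, with projection $P$. Let $U$ be the frozen dynamics at time $\tau_j$, so that $m$ is realized by $\Ex[U|\F]$. The depth and the radius change by $o(1)$ during this time. By (\ref{exact}), $S(U)\ge S(X)-o(1)$.

\emph{Step 1: new fluctuations around $m$.} Run the band dynamics with anchor $m$, squared radius $r'$ and temperature $1/y$. Start it from $m$ plus Gaussian noise, and take all its noise independent of $U$ and $\F$. Apply (\ref{second}) given $\F$. On $[0,L]$ there is a time at which $I_N\le C/L$.

Let $u'_t$ be the limiting process. The vector $Pu'_t-m$ is orthogonal to $m$ and vanishes at $t=0$. Project (\ref{dtap}) onto $m^\perp$, and use $\nabla\En(m)-\lambda m\to0$. Gronwall's inequality gives $Pu'_t-m\to0$ uniformly on $[0,L]$.

Letting $L=L_j\to\infty$ slowly, we obtain a local equilibrium $X'$ given $\F$, with field $\nu m$ and with $Pu'-m\to0$. In particular $\la u'-m,\sigma\ra\to0$. Let $q'$ and $m'$ be its plateau and center.

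By Lemma \ref{loc}(ii), $\la m',m\ra\to q$, so $q'\ge q$. If $q'>q$, then $y(r'-q')<\cm(q')$ by hypothesis. Lemma \ref{tap}(c) would then give
\[
q'=\lim\la m',u'\ra=\lim\la m',Pu'\ra=\lim\la m',m\ra=q,
\]
a contradiction. Hence $q'=q$ and $m'-m\to0$. Lemmas \ref{loc} and \ref{pos} now give
\be\label{new}
\En(u')-\En(m)\to y\theta(q,r'),\qquad\lim S(X'|\F)\ge s(y,q,r').
\ee

Since $y(r'-q)=\beta(1-q)$, the two local equilibria have the same $\lambda$. Comparing their equations in Lemma \ref{loc}(iii) gives $\nu\to0$. So, running the frozen dynamics of $X'$ for a sufficiently slowly growing time, we may drop its field. It follows that $m$ is approximated within $o(1)$ in $L^2$ by a function $\hat m$ of $(X',H,\sigma)$, and we may take $|\hat m|\le2$.

\emph{Step 2: the entropy left in $U$.} We claim that
\be\label{left}
\lim S(U|X')\le s(\beta,q,1).
\ee
Fix a large integer $k$, put $\omega=k^{-2}$, and let $\tilde m=\hat m+\omega G$ with $G$ a fresh Gaussian vector. Then $S(U|X')\le S(U|\tilde m)$. The mutual information between $\tilde m$ and $(H,\sigma)$ is at most $\frac N2\log(1+4/\omega^2)$.

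Take $k$ copies of the whole construction that are independent given $(\tilde m,H,\sigma)$, and call their outputs $U^i$. Each copy of $m$ is within $O(\omega)+o(1)$ of $\tilde m$. By (\ref{orth}), the overlaps $|\tilde m|^2$, $\la U^i,\tilde m\ra$ and $\la U^i,U^{i'}\ra$, for $i\ne i'$, all equal $q+O(\omega)+o(1)$ in probability. Let
\[
W=\beta\sum_{i=1}^k\big[H^0(U^i)-H^0(\tilde m)-\nabla H^0(\tilde m)\cdot(U^i-\tilde m)\big],
\]
without cutoff, and set $W=0$ if one of these vectors has norm above $3$.

For deterministic vectors, $W$ is a centered Gaussian, and we call its variance $V$. When the overlaps with $\tilde m$ all equal $q$, the brackets with indices $i,i'$ have covariance $N\theta(q,\la U^i,U^{i'}\ra)$. Therefore, with $\theta=\theta(q,1)$,
\[
\Ex V/N=k\beta^2\theta+O(k^2\omega)+o(1),\qquad\Ex W/N=k\beta^2\theta+O(k\omega)+o(1).
\]
The second estimate follows from Lemma \ref{loc}(iii) and (\ref{orth}). The planted term drops out because $\la U-m,\sigma\ra\to0$.

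Now consider the reference law in which $\tilde m$ is independent of $(H,\sigma)$, and the $U^i$ are independent ${\rm N}(\tilde m,(1-q){\rm Id})$ vectors. Under it, $e^{W-V/2}$ has mean one. So $\Ex[W-V/2]$ is at most the relative entropy of the true law with respect to this one, which is at most
\[
\frac N2\log(1+4/\omega^2)+Nk\Big[\frac12\log(1-q)-S_N(U|\tilde m)+O(\omega)+o(1)\Big].
\]
Divide by $Nk$, and let $N$, $j$ and $k$ tend to infinity in this order. This proves (\ref{left}).

\emph{Step 3: data processing.} The vectors $U$ and $X'$ are independent given $\F$. Hence
\[
S(X')-S(X'|\F)\ge S(U)-S(U|X')\ge\Sigma-o(1).
\]
Together with (\ref{new}), this proves the lemma.\hfill$\square$

\end{document}
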